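# On certifying the false discovery rate of a frequentist: Sharp bounds for the normal mean

Claude

*Autonomous unpublished manuscript*

**Abstract:** A frequentist tests $H_0:\theta\le 0$ at level $\alpha$ in each of $m$ independent experiments, each with $n$ observations from $N(\theta,1)$. The parameters are drawn from a prior. DasGupta and Zhang expanded the resulting false discovery rate $\delta_n$ to third order in $n^{-1/2}$ and found it to be small unless the prior is spiky. We determine how much of this can be verified from the experiments themselves.

Let the true prior density $g$ be positive and regular, with normal or heavier tails. An upper confidence bound for $\delta_n$ that is valid for all priors must exceed $\delta_n$ by a quantity of order $\{n\log(m/n^{1/2})\}^{-1/2}$, as $m/n^{1/2}\to\infty$. If it need only be valid for priors unimodal about zero, and $g$ is such a prior with $g''(0)<0$, the order is $\{n\log(m/n^{5/2})\}^{-3/2}$, as $m/n^{5/2}\to\infty$. In both cases we find the exact constant, and a bound that attains it without knowledge of $g$. For fixed $n$ the constant depends on the extreme tails of $g$. With polynomially many experiments, $\delta_n$ can be certified to the first order in general and to the third order under unimodality, and no further.

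## 1. Introduction

Sorić [17] asked for an upper bound, computable from a collection of independent tests, on the fraction of announced discoveries that are false. Benjamini and Hochberg [2] showed how to control the expectation of that fraction. DasGupta and Zhang [6] considered the frequentist who makes no adjustment at all. When the parameters are drawn from a prior, the fraction converges to $\delta_n=P(H_0\mid p\text{-value}<\alpha)$. For one-sided hypotheses and a smooth prior density, they obtained

$$\delta_n=\frac{c_1}{\sqrt n}+\frac{c_2}{n}+\frac{c_3}{n^{3/2}}+O(n^{-2}).\tag{1}$$

Their conclusion is reassuring, provided that the prior has no spike at the boundary of the null.

This proviso concerns a distribution that nobody observes. Suppose that the prior really is smooth, and that the frequentist must convince a reader who has the data but will not assume smoothness. How many terms of (1) survive? The answer is governed by the largest spike that can be hidden inside a smooth prior, and we find its size exactly.

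Let $\theta_1,\dots,\theta_m$ be i.i.d. with distribution $G$. The $i$th experiment produces $n$ independent $N(\theta_i,1)$ observations with mean $\bar X_i$. It rejects $\theta_i\le0$ when $Z_i=\sqrt n\bar X_i>z_\alpha$, where $z_\alpha=\Phi^{-1}(1-\alpha)$. As in [6], put

$$A_n(G)=P_G(\theta_1\le0,\ Z_1>z_\alpha),\qquad B_n(G)=P_G(Z_1>z_\alpha),\qquad \delta_n(G)=\frac{A_n(G)}{B_n(G)}.$$

Let $\mathcal G_0$ be the class of all priors. Let $\mathcal G_1$ be the class of priors unimodal about zero, with an atom at zero allowed. Fix $\alpha,\gamma\in(0,1)$. A statistic $U$ is *valid for* $\mathcal G_\ell$ if

$$P_G\{U\ge\delta_n(G)\}\ge1-\gamma\qquad\text{for every }G\in\mathcal G_\ell .$$

We study the excess $U-\delta_n(g)$ at a fixed density $g$. Under the regularity and tail condition of Section 3, its smallest possible size for the two classes is

$$r_0=\frac{\pi\alpha\, g(0)}{B_n(g)\,\{\kappa n\log(m/n^{1/2})\}^{1/2}},\qquad 
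r_1=\frac{12\pi\alpha\,|g''(0)|}{B_n(g)\,\{\kappa n\log(m/n^{5/2})\}^{3/2}}.\tag{2}$$

This holds whenever the argument of the logarithm tends to infinity, whether or not $n$ does. The factor $\kappa$ equals 1 for priors with tails heavier than normal, and is an explicit number greater than 1 for normal tails.

Three things follow from (2). Without a shape assumption, reaching the second term of (1) takes exponentially many experiments. Unimodality gains exactly two orders in $n^{-1/2}$, so that the third order, where [6] stops, is the last that polynomially many experiments can certify. Finally, although the obstruction is a spike at the origin, its size for fixed $n$ depends on how $g$ decays at infinity.

We treat only normal observations with known variance. The other models of [6], and priors with tails lighter than normal, are left open.

## 2. Connection to earlier work on confidence bounds and deconvolution

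Genovese and Wasserman [10] developed confidence bounds for the proportion of false discoveries. Closest to our problem are Brennan, Vinayak and Jamieson [3] and Ignatiadis and Wager [12]. The former invert a Kolmogorov–Smirnov band to bound the prior mass above a threshold, validly for all priors, and prove matching lower bounds for two-point priors. The latter construct intervals for false sign rates and related quantities over convex classes of priors, including unimodal ones. Our upper bound uses the same inversion idea with a locally scaled band. The general theory of one-sided inference is due to Donoho [7]. Unimodality about zero was advocated for false discovery rates by Stephens [18].

Logarithmic rates are familiar in normal deconvolution [5, 8], and exact constants are known for density estimation over certain smoothness classes [4]. Recently, Xie [21] gave a minimax lower bound for posterior quantiles over Sobolev classes. Kim and Sen [13] observed that a normal component in the prior admits no informative lower confidence bound for its scale. The order $(\log m)^{-1/2}$ of $r_0$ for fixed $n$ is what this literature suggests. To our knowledge, the constants in (2), their dependence on the tails, the unimodal rate and the joint behavior in $m$ and $n$ are new. Our lower bound also holds at each individual $g$, and not only at a least favorable one.

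Several tools are borrowed. Gauss quadrature was used to imitate a normal mixing distribution by Wu and Verdú [20]. Lindsay and Basak [14] discuss the statistical meaning of the Chebyshev–Markov–Stieltjes inequalities. Polyanskiy and Wu [16] used Hermite functions to diagonalize the posterior operator of a normal prior, and identity (10) below is a version of that calculation. The numbers $\pi$ and $12\pi$ also arise in the extremal problems of Beurling and of Holt and Vaaler [11].

## 3. The smallest excess of a valid bound

Fix $\ell\in\{0,1\}$ and a density $g$. If $\ell=0$, put $q=g$. If $\ell=1$, assume that $g$ is continuously differentiable and write $g'(\theta)=-\theta q(\theta)$.

**Condition A.** The function $q$ is bounded, continuous and strictly positive, and for some $\tau\in(0,\infty]$,
$$\lim_{|\theta|\to\infty}\frac{-2\log q(\theta)}{\theta^2}=\frac1{\tau^2}.$$

For $\ell=1$ this makes $g$ unimodal, with $q(0)=|g''(0)|$. Define $\kappa(0)=1$ and, for $b>0$,

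$$\kappa(b)=(1+b)\frac{w_b}{\operatorname{artanh}w_b},\qquad w_b=\sqrt{\frac b{2+b}} .$$

The function $\kappa$ is continuous on $[0,\infty)$. Since $\operatorname{artanh}w<w/(1-w^2)$, it exceeds 1 for $b>0$. With $C_0=\pi$ and $C_1=12\pi$, the precise form of (2) is

$$N=\frac m{n^{2\ell+1/2}},\qquad r_\ell=\frac{C_\ell\,\alpha\,q(0)}{B_n(g)}\left\{n\,\kappa\!\left(\frac1{n\tau^2}\right)\log N\right\}^{-\ell-1/2}.\tag{3}$$

In both theorems, limits are taken along an arbitrary sequence of pairs $(m,n)$ with $N\to\infty$. We write $P_G$ also for the law of $Z_1$.

**Theorem 1.** *Let $g$ satisfy Condition A and let $0<\varepsilon<1$. There are priors $G^*\in\mathcal G_\ell$ such that $m\chi^2(P_{G^*},P_g)\to0$ and, eventually,*
$$\delta_n(G^*)=\delta_n(g)+(1-\varepsilon)r_\ell .$$
*Consequently, every sequence of bounds $U$ valid for $\mathcal G_\ell$ satisfies*
$$\liminf P_g\{U\ge\delta_n(g)+(1-\varepsilon)r_\ell\}\ge1-\gamma.\tag{4}$$

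To describe the bound that attains this limit, let $\hat P$ be the empirical distribution of $Z_1,\dots,Z_m$, and let $I_i=[i,i+1]$. Let $\mathcal C_\ell$ consist of those $G\in\mathcal G_\ell$ for which $|\hat P(z_\alpha,\infty)-B_n(G)|\le(\gamma m)^{-1/2}$ and

$$\sup_{x\in I_i}\big|(\hat P-P_G)[i,x]\big|\le4(1+|i|)\sqrt{\frac{P_G(I_i)}{\gamma m}}\qquad\text{for all }i\in\mathbb Z.\tag{5}$$

Set $U_\ell=\sup\{\delta_n(G):G\in\mathcal C_\ell\}$, with $\sup\emptyset=0$. As the supremum of a Borel function over sections of a Borel set, $U_\ell$ is universally measurable.

**Theorem 2.** *The bound $U_\ell$ is valid for $\mathcal G_\ell$ for all $m$ and $n$. For every $g$ satisfying Condition A and every $\varepsilon>0$,*
$$P_g\{U_\ell\le\delta_n(g)+(1+\varepsilon)r_\ell\}\to1 .$$

**Remark.** The priors $G^*$ have atoms, but (4) holds even if validity is required only for priors with densities. For $\ell=0$, convolve $G$ with the uniform law on $[-\eta,0]$. For $\ell=1$, replace its atom at zero by that law. As $\eta\downarrow0$ with $m,n$ fixed, $\delta_n$ converges and the law of the data converges in total variation. Thus the two notions of validity coincide.

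### 3.1. Examples

The priors used for the normal mean in [6] satisfy Condition A for both values of $\ell$.

**Example 1.** For the standard Cauchy prior, $\tau=\infty$, and
$$r_0=\frac{\alpha}{B_n(g)\sqrt{n\log(m/n^{1/2})}},\qquad r_1=\frac{24\alpha}{B_n(g)\{n\log(m/n^{5/2})\}^{3/2}} .$$
As $n\to\infty$, the first term of (1) gives
$$\frac{r_0}{\delta_n(g)}\sim\frac{\pi\alpha}{\{\phi(z_\alpha)-\alpha z_\alpha\}\sqrt{\log N}} .$$
At $\alpha=0.05$ this is about $7.5/\sqrt{\log N}$. This is a limit statement; we make no claim about its accuracy at moderate $N$.

**Example 2.** For the $N(0,\tau^2)$ prior,
$$n\kappa=(n+\tau^{-2})\frac{w}{\operatorname{artanh}w},\qquad w=(1+2n\tau^2)^{-1/2}.$$
Take $n=\tau=1$, so that $\kappa\approx1.754$. Now mix the prior with a fixed proportion $\eta>0$ of the Cauchy density. For small $\eta$, the quantities $q(0)$, $B_n$ and $\delta_n$ hardly move, but $\kappa$ drops to 1. As $\eta\downarrow0$, the limiting excess is therefore multiplied by about $1.32$ for $\mathcal G_0$, and by about $2.32$ for $\mathcal G_1$.

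### 3.2. The third term is the last that can be checked

**Corollary 1.** *Let $g$ satisfy Condition A, let $n\to\infty$ with $m=m(n)$, and let $j\ge2\ell+1$. Bounds valid for $\mathcal G_\ell$ with $(U-\delta_n(g))^+=o_P(n^{-j/2})$ exist if and only if*
$$\frac{\log N}{n^{\,j/(2\ell+1)-1}}\to\infty .$$

*Proof.* Since $r_\ell\asymp(n\log N)^{-\ell-1/2}$, sufficiency follows from Theorem 2. Conversely, suppose that $P_g\{U-\delta_n(g)\ge e_nn^{-j/2}\}\to0$ for some $e_n\to0$. If $N\to\infty$, then (4) gives $r_\ell=O(e_nn^{-j/2})$, which is the stated condition. If $N$ is bounded along a subsequence, add experiments that $U$ ignores, so that $N\to\infty$ but $e_n(\log N)^{\ell+1/2}\to0$. This contradicts (4). $\square$

For arbitrary priors, the first order is thus reached exactly when $m/\sqrt n\to\infty$, and the second exactly when $(\log m)/n\to\infty$. For unimodal priors, the third order is reached exactly when $m/n^{5/2}\to\infty$. A fourth term added to (1) could be certified only if $(\log m)/n^{1/3}\to\infty$.

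### 3.3. The realized proportion of false discoveries

Sorić's question concerns the realized fraction FDP of rejections that are false. The same obstruction applies to it.

**Corollary 2.** *Under the assumptions of Theorem 1, (4) also holds for every $U$ such that $P_G(U\ge\mathrm{FDP})\ge1-\gamma$ for all $G\in\mathcal G_\ell$.*

*Proof.* Apply Theorem 1 with $\varepsilon/2$. Under $G^*$, the numbers of false rejections and of all rejections are binomial. Their success probabilities are, respectively, $O(n^{-1/2})$ and bounded away from zero. Hence
$$\mathrm{FDP}=\delta_n(G^*)+O_P(n^{-1/4}m^{-1/2})=\delta_n(G^*)+o_P(r_\ell).$$
The laws of the data under $G^*$ and $g$ merge in total variation, and (4) follows. $\square$

This covers, in particular, every bound on the FDP that is valid for all fixed $\theta_1,\dots,\theta_m$.

## 4. Derivation of the bounds

By passing to subsequences, we may assume that $n$ is constant or that $n\to\infty$. Put
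$$b_*=\lim\frac1{n\tau^2},\qquad v_n=n^{-\ell-1/2}.$$
Note that $n^{-1/4}m^{-1/2}=v_nN^{-1/2}$ and $m^{-1}\le v_nN^{-1}$. Constants $C$ may depend on $g$, $\alpha$ and auxiliary parameters that are held fixed. They do not depend on $m$, $n$ or the indices $i,j,k$.

### 4.1. A common form for the two classes

Let $W$ be uniform on $(0,1)$. By Khintchine's theorem ([9], Section V.9), $G\in\mathcal G_\ell$ if and only if $\sqrt n\,\theta$ is distributed as $W^\ell Y$ for some $Y$ independent of $W$. Write $H$ for the law of $Y$. For the true prior,
$$dH_g(y)=v_n\,y^{2\ell}q_n(y)\,dy,\qquad q_n(y)=q(y/\sqrt n).$$
For any finite signed measure $H$, let $P_H$ have density $p_H(z)=\int E\phi(z-W^\ell y)\,dH(y)$. Put
$$\beta_\ell(y)=E\Phi(W^\ell y-z_\alpha),\qquad A(H)=\int_{(-\infty,0]}\beta_\ell\,dH,\qquad B(H)=P_H(z_\alpha,\infty).$$
For probability measures, these agree with $A_n$ and $B_n$. We write $p$ for the density of $P_g$.

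Call $b$ *admissible* if $b=0$ or $0<b<b_*$. Condition A, together with integration of $g'$ when $\ell=1$, gives eventually

$$\begin{aligned}
\max\{q_n(y),\,g(y/\sqrt n)\}&\le Ce^{-by^2/2}&&\text{if $b$ is admissible},\\
\min\{q_n(y),\,g(y/\sqrt n)\}&\ge C^{-1}e^{-by^2/2}&&\text{if }b>b_* .
\end{aligned}\tag{6}$$

In particular, $p(z)\le Cn^{-1/2}e^{-bz^2/(2(1+b))}$ for admissible $b$. Also, $A_n(g)\le Cn^{-1/2}$ and $B_n(g)\ge C^{-1}$.

Call a finite measure $H\ge0$ *$K$-close* if $|B(H)-B_n(g)|\le Km^{-1/2}$ and, for all $i$,
$$d_i:=\sup_{x\in I_i}|(P_H-P_g)[i,x]|\le K\left\{(1+|i|)\sqrt{\frac{P_g(I_i)}m}+\frac{(1+|i|)^2}m\right\}.$$
Integration by parts on each $I_i$ shows that, for bounded smooth $f$ and admissible $b$,

$$\left|\int f\,d(P_H-P_g)\right|\le Cv_n\sum_i(1+|i|)^2\sup_{I_i}(|f|+|f'|)\left\{\frac{\sup_{I_i}e^{-bz^2/(4(1+b))}}{\sqrt N}+\frac1N\right\}.\tag{7}$$

To apply (7) to a function $F=f_0*\phi$ of $y$, put

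$$f=f_0\quad(\ell=0),\qquad f=f_0+zf_0'-f_0''\quad(\ell=1).\tag{8}$$

Then $\int F\,dH=\int f\,dP_H$. Indeed, for $\ell=1$, Stein's identity gives $f*\phi=(yF)'$, whose average over the segment from $0$ to $y$ is $F(y)$. All functions to which we apply (8) are smooth, and they and their derivatives decay fast enough to justify this.

The following three lemmas are proved in the Appendix. The first says that only the jump at zero matters.

**Lemma 1.** *Let $\Psi$ be a Schwartz function with $\Psi(0)=1$, and fix $K$. Uniformly over $K$-close $H$, we have $B(H)/B_n(g)\to1$ and*
$$\frac{A(H)}{B(H)}-\delta_n(g)=\frac\alpha{B(H)}\int_{(-\infty,0]}\Psi\,d(H-H_g)+o(r_\ell).$$

For $c>0$, let $d\omega_c=y^{2\ell}e^{-cy^2/2}dy$. For odd $k$, let $\nu_{k,c}$ be the $k$-point Gauss quadrature of $\omega_c$. It is a positive symmetric measure that agrees with $\omega_c$ on polynomials of degree below $2k$. Let $\Lambda_k(c)$ be its mass at zero.

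**Lemma 2.**

*(i) As $k\to\infty$, $\Lambda_k(c)\sim2C_\ell(4kc)^{-\ell-1/2}$.*

*(ii) For $0<t<c$, $\int e^{ty^2/2}d\nu_{k,c}\le\int e^{ty^2/2}d\omega_c$.*

*(iii) There is a polynomial $M$ of degree at most $2k-2$ such that*
$$1_{(-\infty,0]}\le M\le Ck^2e^{cy^2/2},\qquad\int(M-1_{(-\infty,0]})\,d\omega_c=\Lambda_k(c)/2 .$$

**Lemma 3.** *For all $t,\eta>0$ there is an even polynomial $Q\ge0$ with $Q(0)=1$ such that $Q(y)e^{-ty^2}$ is at most $1+\eta$ everywhere and at most $\eta$ for $|y|\ge\eta$.*

### 4.2. An expansion of the normal kernel

Let $h_j$ be the Hermite polynomials orthonormal with respect to $\phi$, so that $h_j'=\sqrt j\,h_{j-1}$. Mehler's formula [19] states that, for $0<s<1$,
$$\sum_{j\ge0}s^jh_j(x)h_j(y)=\frac1{\sqrt{1-s^2}}\exp\left\{\frac{2sxy-s^2(x^2+y^2)}{2(1-s^2)}\right\}.$$
Taking $x=y$ gives

$$|h_j(x)|\le(1-s^2)^{-1/4}s^{-j/2}\exp\left\{\frac{sx^2}{2(1+s)}\right\}.\tag{9}$$

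For $b\ge0$ and $0<w<1$, define
$$c=(1+b)w,\quad a=c-b,\quad a'=\frac a{1-a},\quad\rho^2=\frac{1-w}{1+w},\quad\lambda^2=\frac{2w}{(1+b)(1-w^2)} .$$
Thus $1-a=(1+b)(1-w)>0$ and $\log(1/\rho)=\operatorname{artanh}w$. Comparing the coefficients of $y^2$, $yz$ and $z^2$ in Mehler's formula yields

$$\phi(z-y)=\sqrt{\frac{1-\rho^2}{2\pi}}\;e^{-ay^2/2}\,e^{-(\lambda^2-a')z^2/2}\sum_{j\ge0}\rho^jh_j(\lambda z)\,h_j(\sqrt{2c}\,y).\tag{10}$$

If $w\ge w_b$, where $w_0=0$, then

$$\frac{\lambda^2}2\le a'+\frac b{2(1+b)},\qquad\frac{\rho^2\lambda^2}{1+\rho^2}\le a',\tag{11}$$

with equality in both when $w=w_b$. To see this, multiply by $1+b$. The inequalities become $1+b/2\le1/(1-w^2)$ and $1+b\le(1+w^2)/(1-w^2)$, and each is equivalent to $w^2\ge b/(2+b)$. In particular, $a>0$ when $w\ge w_b$.

### 4.3. A spike that cannot be seen

We now prove Theorem 1. Fix $b>b_*$ and a small $\eta>0$, and take $w=w_b$.

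**Step 1: the prior.** Apply (6) with an exponent between $b_*$ and $b$. Together with Lemma 3 and the continuity of $q$ at zero, this gives a fixed even polynomial $Q\ge0$ with $Q(0)=1$ and
$$(1-\eta)q(0)\,Q(y)e^{-by^2/2}\le q_n(y)\qquad\text{for all }y .$$
Let $k$ be the smallest odd integer such that
$$J:=2k-\deg Q\ge\frac{(1+\eta)\log N}{2\operatorname{artanh}w}.$$
Define
$$d\xi=Q\,d(\nu_{k,c}-\omega_c),\qquad d\Delta=(1-\eta)q(0)\,v_n\,e^{ay^2/2}\,d\xi,\qquad H=H_g+\Delta .$$
Since $c-a=b$, the choice of $Q$ ensures that $H\ge0$. The measure $\xi$ is symmetric and annihilates all polynomials of degree below $J$.

**Step 2: the data do not detect it.** Put $\xi_j=\int h_j(\sqrt{2c}\,y)\,d\xi$, which vanishes for $j<J$. Fix $s\in(\rho^2,1)$. By (9), there is a $t<c$ such that $Q(y)|h_j(\sqrt{2c}\,y)|\le Cs^{-j/2}e^{ty^2/2}$. Lemma 2(ii) therefore gives
$$\int|h_j(\sqrt{2c}\,y)|\,d|\xi|\le Cs^{-j/2}.$$
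We may now integrate (10) term by term, to get
$$(\phi*\Delta)(z)=Cv_n\,e^{-(\lambda^2-a')z^2/2}\sum_{j\ge J}\rho^j\xi_jh_j(\lambda z).$$

Let $dH^\circ=\zeta n^{-1/2}y^{2\ell}e^{-by^2/2}dy$, where $\zeta>0$ is a constant. Multiplying the variable by $W^\ell$ turns $H^\circ$ into the density $\zeta b^{-\ell}n^{-1/2}e^{-bu^2/2}$. By (6), $p_{H^\circ}\le p$ if $\zeta$ is small enough. A direct calculation also gives
$$(\phi*H^\circ)(z)\ge C^{-1}n^{-1/2}e^{-bz^2/(2(1+b))}.$$
Equality in (11) and the orthonormality of the $h_j$ now imply

$$\int\frac{(\phi*\Delta)^2}{\phi*H^\circ}\le Cv_n^2\sqrt n\sum_{j\ge J}\rho^{2j}\xi_j^2\le Cv_n^2\sqrt n\,(\rho^2/s)^J.\tag{12}$$

For any signed measure $\mu$, the density $p_\mu$ is the image of $\phi*\mu$ under a fixed Markov kernel. For $\ell=0$ the kernel is the identity. For $\ell=1$ it sends $x$ to $Wx+\sqrt{1-W^2}\,Z'$, with $Z'$ an independent standard normal. By the Cauchy–Schwarz inequality, applying the kernel does not increase the left side of (12). Hence
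$$D^2:=\int\frac{p_\Delta^2}p\le\int\frac{p_\Delta^2}{p_{H^\circ}}\le Cv_n^2\sqrt n\,(\rho^2/s)^J .$$
We have $mv_n^2\sqrt n=N$ and $\rho^{2J}\le N^{-1-\eta}$. Choosing $s$ close to 1 gives $mD^2\le CN^{-\eta/2}\to0$.

For every Borel set $E$, $|P_\Delta(E)|\le D\sqrt{P_g(E)}$. Thus $H$ is eventually $1$-close, and $|\Delta(\mathbb R)|\le D$. Let $G^*\in\mathcal G_\ell$ correspond to $H/H(\mathbb R)$. Then
$$m\chi^2(P_{G^*},P_g)=m\,\frac{D^2-\Delta(\mathbb R)^2}{\{1+\Delta(\mathbb R)\}^2}\to0 .$$

**Step 3: the false discovery rate does detect it.** Take $\Psi(y)=e^{-ay^2/2}$. Symmetry and $\xi(\mathbb R)=0$ give $\xi(-\infty,0]=\xi\{0\}/2=\Lambda_k(c)/2$. Therefore
$$\int_{(-\infty,0]}\Psi\,d\Delta=(1-\eta)q(0)\,v_n\,\Lambda_k(c)/2 .$$
Moreover, $4kc\sim(1+\eta)\kappa(b)\log N$ and $\delta_n(G^*)=A(H)/B(H)$. Lemmas 1 and 2(i) yield
$$\frac{\delta_n(G^*)-\delta_n(g)}{r_\ell}\to(1-\eta)\left\{\frac{\kappa(b_*)}{(1+\eta)\kappa(b)}\right\}^{\ell+1/2}.$$
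The limit exceeds $1-\varepsilon$ when $\eta$ is small and $b$ is close to $b_*$. Mixing $G^*$ with $g$ then makes the difference exactly $(1-\varepsilon)r_\ell$, and only decreases $\chi^2$.

Finally, the $Z_i$ are sufficient. The total variation distance between the laws of the full data under $G^*$ and $g$ is thus at most $\{(1+\chi^2)^m-1\}^{1/2}\to0$. Validity at $G^*$ gives (4). $\square$

### 4.4. No larger spike can hide

We now prove Theorem 2.

**Step 1: validity.** Let $m_i$ be the number of $z$-scores in $I_i$. Let $F_i$ and $\hat F_i$ be the conditional and empirical distribution functions on $I_i$. Then
$$(\hat P-P_G)[i,x]=\frac{m_i}m(\hat F_i-F_i)(x)+\left\{\frac{m_i}m-P_G(I_i)\right\}F_i(x),$$
where the first term is zero if $m_i=0$. Massart's inequality [15] gives $P(\|\hat F_i-F_i\|_\infty>t\mid m_i)\le2e^{-2m_it^2}$, and so $E(\|\hat F_i-F_i\|_\infty^2\mid m_i)\le1/m_i$. The left side of (5) therefore has second moment at most $4P_G(I_i)/m$. By Markov's inequality, the true prior is excluded from $\mathcal C_\ell$ with probability at most
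$$\frac\gamma4+\frac\gamma4\sum_{i\in\mathbb Z}(1+|i|)^{-2}<\gamma .$$

**Step 2: reduction to close measures.** Fix $0<\gamma'<\gamma$. With probability at least $1-\gamma'$, the prior $g$ satisfies the defining inequalities with $\gamma'$ in place of $\gamma$. On that event, let $G\in\mathcal C_\ell$ and put $t_i=4(1+|i|)/\sqrt{\gamma'm}$. Then
$$d_i\le t_i\left\{\sqrt{P_G(I_i)}+\sqrt{P_g(I_i)}\right\}\le t_i\left\{\sqrt{d_i}+2\sqrt{P_g(I_i)}\right\}.$$
Hence $d_i\le t_i^2+4t_i\sqrt{P_g(I_i)}$. Every member of $\mathcal C_\ell$ is thus $K$-close, with $K$ depending only on $\gamma'$. As $\gamma'$ is arbitrary, it suffices to prove that $A(H)/B(H)\le\delta_n(g)+(1+\varepsilon)r_\ell$ eventually, uniformly over $K$-close $H$.

**Step 3: close measures have close Hermite moments.** Fix an admissible $b$, a number $w\in(w_b,1)$ and a small $\eta>0$. Put
$$F_j(y)=h_j(\sqrt{2c}\,y)\,e^{-ay^2/2},\qquad J=\left\lfloor\frac{(1-\eta)\log N}{2\operatorname{artanh}w}\right\rfloor .$$
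Multiply (10) by $h_j(\lambda z)e^{-a'z^2/2}$ and integrate over $z$. This shows that $F_j=f_{0,j}*\phi$, where
$$f_{0,j}(z)=C\rho^{-j}h_j(\lambda z)\,e^{-a'z^2/2}.$$
Let $f_j$ be obtained from $f_{0,j}$ by (8). By (9), for each fixed $t\in(0,1)$,
$$|f_j|+|f_j'|\le C(1+j)^{3/2}(1+|z|)^3\rho^{-j}t^{-j/2}\exp\left\{\left(\frac{t\lambda^2}{1+t}-a'\right)\frac{z^2}2\right\}.$$

Fix $s\in(0,1)$. In (7), use $t=s$ for the term containing $N^{-1/2}$, and $t=s\rho^2$ for the term containing $N^{-1}$. The two inequalities in (11) make the respective coefficients of $z^2$ strictly negative, so both sums over $i$ converge. We obtain
$$\left|\int F_j\,d(H-H_g)\right|\le Cv_n(1+j)^{3/2}s^{-j/2}\left(\frac{\rho^{-j}}{\sqrt N}+\frac{\rho^{-2j}}N\right).$$
Since $\rho^{-J}\le N^{(1-\eta)/2}$, choosing $s$ close to 1 gives

$$\max_{j\le J}\left|\int F_j\,d(H-H_g)\right|\le Cv_nN^{-\eta/4}.\tag{13}$$

**Step 4: a majorant for the jump.** Fix $c'\in(0,c)$. The functions $q_n(y)e^{by^2/2}$ are uniformly bounded and equicontinuous at zero. Lemma 3 therefore provides a fixed polynomial $Q\ge0$ with $Q(0)=1$ such that $\Psi=Qe^{-ay^2/2}$ satisfies

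$$\Psi(y)q_n(y)\le(1+\eta)q(0)\,e^{-c'y^2/2}.\tag{14}$$

Let $k$ be the largest odd integer with $2k-2+\deg Q\le J$. Let $M$ be the polynomial of Lemma 2(iii) for $\omega_{c'}$. Then $\Psi M=\sum_{j\le J}e_jF_j$, with
$$\sum_je_j^2=\sqrt{c/\pi}\int Q^2M^2e^{-cy^2}dy\le Ck^4 .$$
Since $H\ge0$ and $\Psi\ge0$, (13) and (14) give
$$\begin{aligned}
\int_{(-\infty,0]}\Psi\,d(H-H_g)&\le\int\Psi M\,d(H-H_g)+\int\Psi\,(M-1_{(-\infty,0]})\,dH_g\\
&\le Cv_nk^3N^{-\eta/4}+(1+\eta)q(0)\,v_n\,\Lambda_k(c')/2 .
\end{aligned}$$
The first term is $o(r_\ell)$, because $k=O(\log N)$. Also, $4kc'\sim(1-\eta)c'\log N/\operatorname{artanh}w$. Lemmas 1 and 2(i) now show that
$$\limsup\ \sup_H\frac{A(H)/B(H)-\delta_n(g)}{r_\ell}\le(1+\eta)\left\{\frac{\kappa(b_*)\operatorname{artanh}w}{(1-\eta)c'}\right\}^{\ell+1/2}.$$
Let $\eta\downarrow0$, $c'\uparrow(1+b)w$ and $w\downarrow w_b$. If $b_*>0$, then let $b\uparrow b_*$. The right side tends to 1. $\square$

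## Appendix: Proofs of the lemmas

**Proof of Lemma 1.** Closeness gives $B(H)-B_n(g)=O(m^{-1/2})$, and hence
$$\frac{A(H)}{B(H)}-\delta_n(g)=\frac{A(H)-A(H_g)}{B(H)}+O(n^{-1/2}m^{-1/2}).$$
The last term is $o(r_\ell)$. It remains to show that $(\beta_\ell-\alpha\Psi)1_{(-\infty,0]}$ has integral $o(r_\ell)$ against $H-H_g$.

*Step 1: removing a slowly decaying part.* If $\ell=0$, put $F_*=0$. If $\ell=1$, choose a linear combination $f_*$ of $\phi(\cdot-1)$ and $\phi(\cdot+1)$ such that
$$\int_{-\infty}^0f_**\phi=\int_{-\infty}^0\beta_0,\qquad\int_0^\infty f_**\phi=0 .$$
Put $F_*(y)=y^{-1}\int_0^yf_**\phi$. By (7),
$$\int F_*\,d(H-H_g)=\int f_*\,d(P_H-P_g)=O(v_nN^{-1/2}).$$
Now set
$$R=(\beta_\ell-\alpha\Psi)1_{(-\infty,0]}-F_* .$$
This function is continuous, because $\beta_\ell(0)=\alpha$. On each closed half-line it is smooth, with all derivatives rapidly decreasing. For $\ell=1$, this follows from $\beta_1(y)=y^{-1}\int_0^y\beta_0$ and the choice of $f_*$.

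*Step 2: band-limited envelopes.* The function $y^jR$ has $j$ continuous derivatives, and its next derivative has bounded variation. Thus $|\hat R^{(j)}(t)|\le C_j'|t|^{-j-2}$ for every $j\ge0$, where $\hat R$ is the Fourier transform.

Let $\psi$ be a smooth even function that equals 1 on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. For $S\ge1$, define $R_S$ by $\hat R_S(t)=\hat R(t)\psi(t/S)$. Fourier inversion, used once directly and once after six integrations by parts, gives
$$|R(y)-R_S(y)|\le CS^{-1}(1+S|y|)^{-6}.$$
Let $E$ be the convolution of $(1+y^2)^{-3}$ with a nonzero, nonnegative Schwartz function whose spectrum lies in $[-1,1]$. Then $E(y)\asymp(1+|y|)^{-6}$. For a large constant $C'$, the functions
$$F^\pm(y)=R_S(y)\pm C'S^{-1}E(Sy)$$
have spectrum in $[-S,S]$, and satisfy $F^-\le R\le F^+$ and $|F^\pm|\le C(1+|y|)^{-6}$. Since $q$ is bounded,

$$\int(F^+-F^-)\,dH_g\le Cv_nS^{-2\ell-2}.\tag{15}$$

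*Step 3: integrating the envelopes.* Let $L_S$ have Fourier transform $e^{t^2/2}\psi(t/(2S))$. Then $f_0^\pm=F^\pm*L_S$ satisfies $f_0^\pm*\phi=F^\pm$. The function $L_S$ and its first three derivatives are bounded by $Ce^{3S^2}(1+|z|)^{-8}$. The functions $f^\pm$ given by (8) therefore obey
$$|f^\pm|+|(f^\pm)'|\le Ce^{3S^2}(1+|z|)^{-5}.$$
Apply (7) with $b=0$, and use $H\ge0$ and (15). We obtain
$$\left|\int R\,d(H-H_g)\right|\le Cv_n\left(e^{3S^2}N^{-1/2}+S^{-2\ell-2}\right).$$
Take $S=(\log N)^{2/5}$. For both $\ell=0$ and $\ell=1$, the right side is $o\{v_n(\log N)^{-\ell-1/2}\}=o(r_\ell)$. $\square$

**Proof of Lemma 2.** We use the standard facts on Gauss quadrature in [19], Section 3.4.

(i) The number $1/\Lambda_k(c)$ is the sum of the squares, at zero, of the orthonormal polynomials of $\omega_c$ of degree below $k$. The odd ones vanish there. For $c=2$, the even ones are proportional to the Laguerre polynomials $L_i^{(\ell-1/2)}(y^2)$. Hence
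$$\frac1{\Lambda_k(2)}=\sum_{i=0}^{(k-1)/2}\frac{\Gamma(i+\ell+\frac12)}{i!\,\Gamma(\ell+\frac12)^2}\sim\frac{(k/2)^{\ell+1/2}}{\Gamma(\ell+\frac12)\Gamma(\ell+\frac32)} .$$
A change of scale gives $\Lambda_k(c)=(2/c)^{\ell+1/2}\Lambda_k(2)$. Finally, $16^{\ell+1/2}\Gamma(\ell+\frac12)\Gamma(\ell+\frac32)$ equals $2\pi$ for $\ell=0$ and $24\pi$ for $\ell=1$.

(ii) The even derivatives of $e^{ty^2/2}$ are positive. The function therefore lies above its Hermite interpolant of degree at most $2k-1$ at the nodes, and the quadrature integrates this interpolant exactly.

(iii) Let $M$ and $M^-$ be the polynomials of degree at most $2k-2$ that agree at the nodes with $1_{(-\infty,0]}$ and $1_{(-\infty,0)}$ respectively, and have zero derivative at the nonzero nodes. The classical Markov–Stieltjes construction ([19], Section 3.411) gives
$$M^-\le1_{(-\infty,0)}\le1_{(-\infty,0]}\le M .$$
By exactness and symmetry, $\int M\,d\omega_c=\nu_{k,c}(-\infty,0]=\omega_c(-\infty,0]+\Lambda_k(c)/2$.

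Let $L$ be the Lagrange basis polynomial of the node zero. Uniqueness of interpolation gives $M-M^-=L^2$, so $M\le1+L^2$. The polynomial $u=y^\ell L$ has degree at most $k$, and
$$\int u^2e^{-cy^2/2}dy=\Lambda_k(c)\le C .$$
Expand $u$ in the polynomials $h_j(\sqrt c\,y)$. Cramér's inequality $|h_j(x)|\le1.09\,e^{x^2/4}$ ([1], 22.14.17) gives $|u|+|u'|\le Cke^{cy^2/4}$. It follows that $|L|\le Cke^{cy^2/4}$, directly if $\ell=0$ and by the mean value theorem if $\ell=1$. $\square$

**Proof of Lemma 3.** Polynomial multiples of $e^{-ty^2/2}$ are dense in $C_0(\mathbb R)$. Indeed, if a finite signed measure $\mu$ annihilates them, then the Fourier transform of $e^{-ty^2/2}\mu$ is entire and vanishes to all orders at zero, so $\mu=0$. Approximate $(1-|y|/\eta)^+$ uniformly by $Q_1(y)e^{-ty^2/2}$, and replace $Q_1$ by its even part. For a sufficiently close approximation, $Q=Q_1^2/Q_1(0)^2$ has the required properties. $\square$
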